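# Active Offline Reinforcement Learning with Gaussian Processes: Counterexamples and a Short Proof of a Corrected Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Active offline reinforcement learning supplements logged data with a few queries at states of uncertain value. Roy, Kushwaha and Dukkipati (2026) state a sample-complexity theorem for a Gaussian process (GP) version of this scheme. We show that the theorem is false as stated, so it has no proof at full strength. It fails whether the final policy is computed from the data or is greedy for the GP mean under the true model. We then prove a corrected bound for the greedy policy, using one Gaussian integral, one determinant identity and the Bellman equation. With unbiased value targets and a squared-exponential kernel, this bound recovers the claimed rate $\tilde{\mathcal O}(1/(\epsilon^2(1-\gamma)^2))$.

## 1. Introduction

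Offline reinforcement learning (RL) is limited by the coverage of its dataset. A small budget of online queries can fill the gaps, and a GP posterior suggests where to spend it. Roy et al. (2026, Theorem 4.1) claim that querying states of maximum posterior variance yields a near-optimal policy, at a rate governed by the information gain. Their argument combines a GP confidence theorem, a variance-sum inequality, Lipschitz error propagation and the performance difference lemma. *How little is needed to prove such a guarantee?*

The statement must first be changed. The posterior variance depends only on the queried states, so it can vanish while the targets remain biased or the best actions remain unknown. The same fact simplifies the corrected proof: all queries are determined before any noise is seen, and no martingale argument is needed.

**Contributions.**

**(1)** We refute the theorem under both readings of its unspecified policy update.

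**(2)** We show that, under its assumptions, no other query rule gives a sample-complexity guarantee when rewards are unknown.

**(3)** We give a short, self-contained proof of a corrected bound. The bound is weaker than the original claim.

**(4)** We show that the original claim lacks three necessary features: a bias term, a product of confidence width and horizon, and a dependence on the offline data.

## 2. Related Work

Uniform GP confidence bounds for adaptive queries rest on martingale inequalities (Srinivas et al., 2010; Abbasi-Yadkori, 2013; Chowdhury and Gopalan, 2017). The closest precedent for our positive result is Vakili et al. (2021), who exploit the independence of maximum-variance queries from the noise. They prove pointwise bounds and then discretize the domain. Fiedler et al. (2021) treat fixed designs through the quadratic-form inequality of Hsu et al. (2012).

Our three lemmas use known ideas. Lemma A.1 is the fixed-design Gaussian case of Abbasi-Yadkori's bound, with a deterministic error term of the kind studied by Lahr et al. (2025). In this case a classical Gaussian integral proves it. Lemma A.2 uses the determinant identity of Srinivas et al. (2010). Lemma A.3 is due to Singh and Yee (1994). All three are proved here.

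In RL, Yeh et al. (2023) analyze maximum-variance sampling with a state–action kernel and a kernel assumption on the transition law. They obtain $\tilde{\mathcal O}(\epsilon^{-2}(1-\gamma)^{-7})$ for smooth kernels. Our Theorem 4.1(b) adapts the slow convergence of Q-learning with step size $1/t$ (Szepesvári, 1997; Even-Dar and Mansour, 2003). Proposition 4.2 is a no-free-lunch argument in the style of Devroye et al. (1996). We know of no earlier refutation or correction of the theorem of Roy et al.

## 3. Active Querying with a GP

### 3.1 Preliminaries

Let $(\mathcal S,\mathcal A,P,r,\rho,\gamma)$ be a discounted Markov decision process (MDP), and let $J(\pi)=\mathbb E_{s\sim\rho}V^\pi(s)$. For bounded $V$, write
$$
\mathcal TV(s)=\max_a\,(r+\gamma PV)(s,a),\qquad
\mathcal T^\pi V(s)=\mathbb E_{a\sim\pi(\cdot\mid s)}(r+\gamma PV)(s,a).
$$
These are monotone $\gamma$-contractions in the supremum norm, with fixed points $V^*$ and $V^\pi$. A policy is *greedy for* $V$ if $\mathcal T^\pi V=\mathcal TV$. We assume throughout that the required maximizers exist and are measurable.

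### 3.2 GP Model

Fix a kernel $k$ on $\mathcal S$ and a noise level $\sigma>0$. Let $x_1,\dots,x_N$ be the offline states, and let $x_{N+t}=s_t$ be the $t$-th query. Given targets $\mathbf y_t$ at the first $N+t$ states, the posterior is
$$
\mu_t(s)=\mathbf k_t(s)^\top(K_t+\sigma^2I)^{-1}\mathbf y_t,\qquad
\sigma_t^2(s)=k(s,s)-\mathbf k_t(s)^\top(K_t+\sigma^2I)^{-1}\mathbf k_t(s),
$$
where $K_t=[k(x_i,x_j)]$ and $\mathbf k_t(s)=[k(x_i,s)]$.

### 3.3 The Algorithm

Round $t$ of the algorithm of Roy et al. has three steps.

1. Query $s_t\in\arg\max_s\sigma_{t-1}(s)$. We break ties by a fixed rule.
2. Take an $\epsilon$-greedy action, and observe the reward $r_t$ and next state $s_t'$.
3. Form a target at $s_t$ and update the posterior.

Our results hold for any action rule that depends only on the past data, $r(s_t,\cdot)$, $P(\cdot\mid s_t,\cdot)$ and independent randomness.

Their paper gives two models for the targets. Its Section 3.2 uses *unbiased targets*, $V^*(s_t)+\eta$. Its algorithm and Assumption A4 use *Bellman targets*, $r_t+\gamma\mu_{t-1}(s_t')+\eta$.

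It does not specify how the final policy $\pi_T$ is computed, so we consider two readings. A *dataset rule* is any possibly randomized function of the observed transitions and targets. The *greedy rule* uses the true $r$ and $P$ to return a policy greedy for $\mu_T$.

## 4. Sample Complexity

### 4.1 Setting

Let $\Delta_T=J(\pi^*)-J(\pi_T)$. The maximum information gain is
$$
\gamma_T=\sup_{z_1,\dots,z_T\in\mathcal S}\tfrac12\log\det\big(I+\sigma^{-2}[k(z_i,z_j)]\big).
$$
Repeated states are allowed, since the algorithm may repeat a query. For a continuous kernel on $[0,1]$, requiring distinct states gives the same value.

### 4.2 Assumptions

Roy et al. assume the following.

**A1.** Rewards lie in $[0,R_{\max}]$.

**A2.** $V^*$ lies in the reproducing kernel Hilbert space $\mathcal H_k$, and $\|V^*\|_k\le B$.

**A3.** $\|P(\cdot\mid s,a)-P(\cdot\mid s',a')\|_1\le L_p(\|s-s'\|+\|a-a'\|)$.

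**A4.** The active targets are Bellman targets with i.i.d. $\mathcal N(0,\sigma^2)$ noise.

**A5.** $\sup_s\sigma_0(s)<\infty$.

To cover both target models, write every target as
$$
y_i=V^*(x_i)+b_i+\eta_i,\qquad 1\le i\le N+T.
$$
Here the $\eta_i$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the offline states. The equation defines the *bias vector* $b$, which may depend on the noise in any way. Unbiased targets have $b_i=0$. Bellman targets have $b_{N+t}=r_t+\gamma\mu_{t-1}(s_t')-V^*(s_t)$.

### 4.3 Main Results

Roy et al. claim that there is a universal constant $C$ such that, under A1–A5 and for every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$
\Delta_T\le C\Big(\beta_T+\frac{L}{1-\gamma}\Big)\sqrt{\frac{\gamma_T}{T}},
\tag{1}
$$
where $\beta_T=B+\sigma\sqrt{2(\gamma_T+\log(1/\delta))}$ and $L=\gamma(1+L_p)$.

**Theorem 4.1 (Failure of the claimed bound).** *There are instances satisfying A1–A5, with $\mathcal S=[0,1]$, $k(s,s')=ss'$, $\sigma=B=R_{\max}=1$ and $L_p=4$, that have the following properties.*

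*(a) For every dataset rule, every $\gamma$ and every $N$, there is one MDP with $\Pr(\Delta_T\ge\frac14)\ge\frac12$ for infinitely many $T$.*

*(b) For every $\gamma$, there is one MDP on which the greedy rule, with $N=0$, satisfies*
$$
\Pr\Big(\Delta_T\ge\tfrac\gamma4(T+1)^{-2(1-\gamma)}\Big)\ge\tfrac12\qquad\text{for all }T\ge1.
$$

*(c) For every integer $h\ge2$, there is an MDP with $\gamma=h/(h+1)$ on which the greedy rule, with $N=0$ and $T=h^3$, satisfies $\Pr(\Delta_T=\frac12)>e^{-5h}$.*

*In (a) and (c), the Bellman targets are also unbiased.*

In these instances $\gamma_T=\frac12\log(1+T)$. For fixed $\gamma$ and $\delta<\frac12$, the right side of (1) is therefore $\mathcal O(\log T/\sqrt T)$. Part (a) contradicts this, and so does part (b) when $\gamma>\frac34$. Both contradictions persist if $C$ may depend on the MDP.

In part (c), take $\delta=e^{-5h}$. Then $\beta_T=\mathcal O(\sqrt h)$ and $L/(1-\gamma)=5h$, so the right side of (1) is $\mathcal O(\sqrt{\log h/h})$. Thus (1) fails for the greedy rule even with unbiased targets.

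Two steps of the original proof are responsible. Its Lemma C.1 applies a confidence bound for unbiased observations to Bellman targets. Step 2 of its Appendix D asserts $|\mu_T-V^{\pi_T}|\le L\sigma_T/(1-\gamma)$ without using any property of $\pi_T$.

Changing the query rule does not help.

**Proposition 4.2 (Arbitrary learners).** *Take the squared-exponential kernel on $[0,1]$, two actions, $\gamma=\frac12$, $B=R_{\max}=1$ and $L_p=0$. Consider any $n\ge1$ and any learner that knows $P$ and $V^*$ and observes $r(s,\cdot)$ at $n$ adaptively chosen states. On some MDP satisfying A1–A3, its policy has gap at least $\frac18$ with probability at least $\frac1{16}$.*

For the corrected bound, let $\kappa^2=\sup_sk(s,s)$, which is finite under A5. Define
$$
\bar\beta_T=\max\{\kappa,\sigma\}\,B+\sigma\sqrt{2(\gamma_{N+T}+\log(1/\delta))}.
$$

**Theorem 4.3 (Corrected sample complexity).** *Assume A1, A2 and A5. For every $T\ge1$ and $\delta\in(0,1)$, under either target model, the greedy rule satisfies, with probability at least $1-\delta$,*
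$$
\Delta_T\le\frac{4\,(\bar\beta_T+\|b\|_2)}{1-\gamma}\sqrt{\frac{\gamma_T}{T}}.
\tag{2}
$$

Assumption A3 is not needed. By Theorem 4.1(b), the term $\|b\|_2$ cannot be deleted, and we do not claim that it is small for Bellman targets. In Theorem 4.1(c), the right side of (2) is $\mathcal O(\sqrt{\log T})$ while the gap is $\frac12$. So the product of width and horizon is attained there up to a logarithmic factor. Appendix C.6 shows that $\gamma_{N+T}$ cannot be replaced by $\gamma_T$ for arbitrary $N$.

**Corollary 4.4 (Comparison with the claim).** *Suppose also that $b=0$ and $N\le T$, and put $C=6\max\{1,\kappa,\sigma\}$. With probability at least $1-\delta$:*

*(i) The greedy rule satisfies (1) with $L$ replaced by $L\beta_T$.*

*(ii) If $\gamma^{\ell+1}\le1-\gamma$, a policy greedy for $\mathcal T^\ell\mu_T$ has gap at most $C\beta_T\sqrt{\gamma_T/T}$. In particular, it satisfies (1).*

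Part (ii) uses $\ell$ exact Bellman backups. It is a planning guarantee and does not concern learning from transitions alone.

**Corollary 4.5 (Squared-exponential kernel).** *In Theorem 4.3, let $b=0$ and let $k$ be squared-exponential on a compact subset of $\mathbb R^d$. For fixed $\mathcal S$, $k$ and $\sigma$, the greedy rule is $\epsilon$-optimal with probability at least $1-\delta$ after*
$$
T=\tilde{\mathcal O}\Big(\frac{1+B^2+\log(1/\delta)}{\epsilon^2(1-\gamma)^2}\Big)
$$
*queries. The hidden logarithmic factors include powers of $\log(N+2)$.*

For fixed $B$ and $\delta$, this is the rate announced by Roy et al. However, $B\ge\|V^*\|_\infty$ here, so $B$ may itself grow with the horizon.

## 5. Concluding Remarks

Maximum-variance querying is a fixed regression design, and its analysis is elementary. Given unbiased targets and a model for choosing actions, it yields a near-optimal policy. Assumptions A1–A5 supply neither. A guarantee from transitions alone needs an assumption on how rewards and dynamics vary with the state–action pair, as in Yeh et al. (2023).

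# Appendix

## A. Key Lemmas

**Lemma A.1 (Estimation error).** *Under A2, with probability at least $1-\delta$, for all $s$,*
$$
|\mu_T(s)-V^*(s)|\le\sigma_T(s)\Big(B+\|b\|_2/\sigma+\sqrt{2(\gamma_{N+T}+\log(1/\delta))}\Big).
$$
**Role:** It separates the errors due to the prior, the bias and the noise.

**Lemma A.2 (Variance decay).** *For all $s$, $\ \sigma_T^2(s)\le\sigma^2(e^{2\gamma_T/T}-1)$.*

**Role:** It is the only step that needs the queries to maximize the variance.

**Lemma A.3 (Greedy loss).** *If $\pi$ is greedy for $V$ and $\|V-V^*\|_\infty\le u$, then $V^*-V^\pi\le2\gamma u/(1-\gamma)$.*

**Role:** It converts value error into policy error.

## B. Proof of the Corrected Theorem

**Step 1: Small budgets.** Suppose $2\gamma_T>T$. Rewards are nonnegative and $V^*(s)\le B\sqrt{k(s,s)}$. Hence
$$
\Delta_T\le\kappa B\le\sqrt2\,\bar\beta_T\sqrt{\gamma_T/T}
$$
for every policy, which implies (2).

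**Step 2: Value error.** Suppose $2\gamma_T\le T$. Since $e^x-1\le2x$ on $[0,1]$, Lemma A.2 gives $\sigma_T(s)\le2\sigma\sqrt{\gamma_T/T}$. On the event of Lemma A.1,
$$
\|\mu_T-V^*\|_\infty\le2(\bar\beta_T+\|b\|_2)\sqrt{\gamma_T/T}.
\tag{3}
$$

**Step 3: Policy error.** Lemma A.3 and (3) give (2). ∎

*Proof of Corollary 4.4.* By Fischer's inequality, the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks. Thus $\gamma_{N+T}\le\gamma_N+\gamma_T\le2\gamma_T$, and so $4\bar\beta_T\le C\beta_T$. Part (i) follows from $1/(1-\gamma)\le1+L/(1-\gamma)$. For (ii), keep Steps 1 and 2, and in Step 3 use $\|\mathcal T^\ell\mu_T-V^*\|_\infty\le\gamma^\ell\|\mu_T-V^*\|_\infty$. ∎

*Proof of Corollary 4.5.* On a cube containing $\mathcal S$, this kernel has $\gamma_n=\mathcal O((\log n)^{d+1})$ (Srinivas et al., 2010, Theorem 5). Substitute this into (2) and solve for $T$. ∎

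## C. Full Proofs

### C.1 Proof of Lemma A.1

Condition on the offline states and put $n=N+T$. The posterior variance does not involve the targets, so $x_1,\dots,x_n$ are now deterministic. The vector $\xi=\eta/\sigma$ is standard Gaussian in $\mathbb R^n$.

Write $\phi_s=k(\cdot,s)$ and define $\Psi:\mathcal H_k\to\mathbb R^n$ by $\Psi f=(f(x_i)/\sigma)_i$. Set
$$
A=I+\Psi^*\Psi,\qquad G=I+\Psi\Psi^*=I+\sigma^{-2}K_T.
$$
From $A\Psi^*=\Psi^*G$ we obtain
$$
A^{-1}\Psi^*=\Psi^*G^{-1},\qquad A^{-1}=I-\Psi^*G^{-1}\Psi,\qquad \Psi A^{-1}\Psi^*=I-G^{-1}.
$$
The posterior formulas become
$$
\mu_T=A^{-1}\Psi^*\mathbf y_T/\sigma,\qquad \sigma_T^2(s)=\langle\phi_s,A^{-1}\phi_s\rangle_k.
\tag{4}
$$
Substituting $\mathbf y_T/\sigma=\Psi V^*+b/\sigma+\xi$ gives
$$
\mu_T-V^*=A^{-1}\big(-V^*+\Psi^*b/\sigma+\Psi^*\xi\big).
$$
Pair this with $\phi_s$ and apply Cauchy–Schwarz for the form $\langle\cdot,A^{-1}\cdot\rangle_k$. Since $A^{-1}\preceq I$ and $I-G^{-1}\preceq I$,
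$$
|\mu_T(s)-V^*(s)|\le\sigma_T(s)\big(B+\|b\|_2/\sigma+\sqrt q\big),\qquad q=\xi^\top(I-G^{-1})\xi.
$$
This holds for every $s$ and every outcome, however $b$ depends on $\xi$. Finally,
$$
\mathbb E\,e^{q/2}=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-z^\top G^{-1}z/2}\,dz=\sqrt{\det G}\le e^{\gamma_n}.
$$
By Markov's inequality, $q\le2(\gamma_n+\log(1/\delta))$ with probability at least $1-\delta$. ∎

Formula (4) holds for any design. If $A_0$ is the operator for the offline states, it gives $k(s,s)\le\|A_0\|\,\sigma_0^2(s)$. This is why A5 makes $\kappa$ finite.

### C.2 Proof of Lemma A.2

Adding a state adds a positive semidefinite operator to $A$, so by (4) it cannot increase any variance. Let $\tau_t^2$ be the posterior variance given only $s_1,\dots,s_t$. For every $s$ and $t\le T$,
$$
\sigma_T(s)\le\sigma_{t-1}(s)\le\sigma_{t-1}(s_t)\le\tau_{t-1}(s_t).
$$
Expanding a determinant by successive Schur complements now gives
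$$
\Big(1+\frac{\sigma_T^2(s)}{\sigma^2}\Big)^T
\le\prod_{t=1}^T\Big(1+\frac{\tau_{t-1}^2(s_t)}{\sigma^2}\Big)
=\det\big(I+\sigma^{-2}[k(s_i,s_j)]_{i,j\le T}\big)\le e^{2\gamma_T}.\qquad∎
$$

### C.3 Proof of Lemma A.3

We have
$$
\mathcal T^\pi V^*\ge\mathcal T^\pi V-\gamma u=\mathcal TV-\gamma u\ge V^*-2\gamma u.
$$
Hence $0\le V^*-V^\pi\le2\gamma u+\mathcal T^\pi V^*-\mathcal T^\pi V^\pi\le2\gamma u+\gamma\|V^*-V^\pi\|_\infty$. Take the supremum and rearrange. ∎

### C.4 Proof of Theorem 4.1

All three MDPs start at $s=\frac12$. Put $m(s)=\min\{s,1-s\}$. For the linear kernel with $\sigma=1$,
$$
\mu_t(s)=\theta_ts,\qquad
\theta_t=\frac{\sum_{i\le N+t}x_iy_i}{1+\sum_{i\le N+t}x_i^2},\qquad
\sigma_t^2(s)=\frac{s^2}{1+\sum_{i\le N+t}x_i^2}.
$$
Thus A5 holds, and **every query is at $s=1$**.

In each construction, rewards lie in $[0,1]$. Assumption A3 holds with $L_p=4$ because $m$ is $1$-Lipschitz and at most $\frac12$. We check in each case that $V(s)=s$ solves the Bellman equation. Then $V^*=k(\cdot,1)$, and A2 holds with $B=1$.

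**Part (a).** Let $\mathcal A=\{0,1,2\}$, and let every transition lead to state $0$. For $j\in\{1,2\}$, MDP $j$ has reward
$$
r_j(s,a)=s-m(s)\mathbf 1\{a\ne j\}.
$$
Since $PV=0$ and $\max_ar_j(s,a)=s$, we have $V^*(s)=s$.

Let the behavior policy always play $0$. The offline data then have the same law in both MDPs, whether their targets are unbiased or computed from the logged transitions. At $s=1$, every action gives reward $1$ and next state $0$. Each active target is therefore $1+\eta=V^*(1)+\eta$ in both MDPs.

We may thus couple the two runs so that they return the same $\pi_T$. Its gap in MDP $j$ is $\frac12(1-\pi_T(j\mid\frac12))$. The two gaps sum to at least $\frac12$, so one of them is at least $\frac14$. For each $T$, some $j$ therefore has $\Pr(\Delta_T\ge\frac14)\ge\frac12$. One value of $j$ serves for infinitely many $T$.

**Part (b).** Let $\mathcal A=[0,1]$. The next state is $1$ with probability $s-am(s)$, and is $0$ otherwise. The reward is
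$$
r(s,a)=(1-\gamma)s+\gamma m(s)(a-a^2/2).
$$
For $V(s)=(1-u)s$,
$$
(r+\gamma PV)(s,a)=(1-\gamma u)s+\gamma m(s)(ua-a^2/2).
\tag{5}
$$
Taking $u=0$ shows that $V^*(s)=s$ and $Q^*(s,a)=s-\gamma m(s)a^2/2$.

At $s=1$, every action gives reward $1-\gamma$ and returns to $1$. Hence $y_t=1-\gamma+\gamma\theta_{t-1}+\eta_t$ and $(t+1)\theta_t=t\theta_{t-1}+y_t$. The error $u_t=1-\theta_t$ satisfies
$$
u_0=1,\qquad (t+1)u_t=(t+\gamma)u_{t-1}-\eta_t.
$$
So $u_T$ is Gaussian. By the weighted AM–GM inequality,
$$
\mathbb Eu_T=\prod_{t=1}^T\Big(\gamma+(1-\gamma)\frac t{t+1}\Big)
\ge\prod_{t=1}^T\Big(\frac t{t+1}\Big)^{1-\gamma}=(T+1)^{-(1-\gamma)}.
$$
By (5), the greedy action $a$ at $s=\frac12$ is $u_T$ clipped to $[0,1]$. With probability at least $\frac12$, it is therefore at least $(T+1)^{-(1-\gamma)}$. The claim follows from $\Delta_T\ge V^*(\frac12)-Q^*(\frac12,a)=\gamma a^2/4$.

**Part (c).** Let $\mathcal A=\{0,1\}$ and $r(s,a)=s-am(s)$. The next state is $\frac12$ with probability $2am(s)$, and is $0$ otherwise. For $V(s)=s$ we get $(r+\gamma PV)(s,a)=s-(1-\gamma)am(s)$, so $V^*(s)=s$.

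As in (a), every target is $1+\eta_t$. Hence $\theta_T=(T+\sqrt T Z)/(T+1)$ with $Z$ standard Gaussian.

At $s=\frac12$, action $0$ earns $\frac12$ and moves to $0$. Action $1$ earns nothing and stays at $\frac12$. If $\gamma\theta_T>1$, the greedy policy stays forever, and $\Delta_T=\frac12$.

With $\gamma=h/(h+1)$ and $T=h^3$, this condition reads $h^{3/2}Z>h^2+1+1/h$. For $h\ge2$, it holds whenever $Z>2\sqrt h$. Integrating the Gaussian density over $[2\sqrt h,\,2\sqrt h+1]\subset[0,3\sqrt h]$ gives
$$
\Pr(Z>2\sqrt h)\ge(2\pi)^{-1/2}e^{-9h/2}>e^{-5h}.\qquad∎
$$

### C.5 Proof of Proposition 4.2

Let $k(s,s')=e^{-(s-s')^2/2}$ and $f=k(\cdot,\frac12)$. Then $\|f\|_k=1$ and $\frac78\le f\le1$. The function $g=f-\frac12\int_0^1f$ takes values in $[\frac38,1]$.

Let $\rho$ and every $P(\cdot\mid s,a)$ be uniform. Divide $[0,1]$ into $2n$ equal cells and give each an independent fair bit. Write $z(s)$ for the bit of the cell containing $s$, and set $r(s,a)=g(s)\mathbf 1\{a=z(s)\}$. For every choice of bits, $V^*=f$, and the gap of a policy $\pi$ is
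$$
\Delta=2\int_0^1g(s)\big(1-\pi(z(s)\mid s)\big)\,ds.
$$
The learner leaves at least $n$ cells unobserved. Given its observations and internal randomness, their bits are still fair. Hence
$$
\mathbb E\Delta\ge2\cdot\tfrac38\cdot\tfrac12\cdot\tfrac12=\tfrac3{16}.
$$
Since $\Delta\le\int_0^1f\le1$, we also have $\mathbb E\Delta\le\frac18+\Pr(\Delta\ge\frac18)$. So $\Pr(\Delta\ge\frac18)\ge\frac1{16}$ on average over the bits, and hence for some fixed choice of them. ∎

### C.6 The Dependence on Offline Data Is Necessary

Fix $T$, and take $\sigma=1$, $\gamma=\frac12$, $\mathcal S=\{-1,0,\dots,N\}$ and $\mathcal A=\{0,\dots,N\}$. Let $k$ be diagonal, with $k(-1,-1)=1$, $k(0,0)=0$ and $k(i,i)=1/T$ for $i\ge1$.

From the initial state $-1$, action $a$ moves to state $a$ and earns $\mathbf 1\{a=0\}$. All other states are absorbing with zero reward. Then $V^*=k(\cdot,-1)$, $B=\kappa=1$ and $\gamma_T\le\frac12\log(1+T)+\frac12$.

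Use unbiased targets, with one offline observation at each of $1,\dots,N$. A deterministic set of at least $N-T$ of these states is never queried again. At each such state, $\mu_T(i)=\eta_i/(T+1)$.

As $N\to\infty$, one of these independent Gaussians exceeds $2$ with probability tending to one. The greedy rule then rejects action $0$, and $\Delta_T=1$. Replacing $\gamma_{N+T}$ by $\gamma_T$ in (2) would instead give, for fixed $\delta$, a bound $\mathcal O(\log T/\sqrt T)$ uniform in $N$. This is a contradiction for large $T$. ∎
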